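# Lifting Cover Inequalities for the Robust Knapsack Problem: A Dichotomy for Matroid Uncertainty over Finite Fields

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cover inequalities for the robust knapsack problem can be lifted in polynomial time when only the number of deviating weights is limited. We ask which other restrictions on simultaneous deviations keep this property, and answer the question for every minor-closed class of matroids represented over a fixed finite field. If the class omits the cycle matroid of some planar graph, then exact sequential up-lifting is polynomial, the problem has a fully polynomial approximation scheme, and its convex hull has an extended formulation of pseudo-polynomial size. Otherwise the first two properties fail unless P = NP, and the third fails unconditionally. Lifting is also polynomial for any number of nested budgets. It is NP-hard in every class of independence systems that is closed under minors and 2-sums and contains a non-matroid.

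Keywords: Robust knapsack problem, Cover inequality, Lifting, Matroid, Branch-width

## 1. Introduction

Let $N=\{1,\dots,n\}$, and let $\mathcal I$ be an independence system on $N$, that is, a nonempty family closed under taking subsets. We study the robust knapsack set

$$S=\{\chi(X)\mid X\subseteq N,\ F(X)\le b\},\qquad F(X)=a(X)+\max\{d(I)\mid I\subseteq X,\ I\in\mathcal I,\ |I|\le\Gamma\}. \tag{1}$$

Here $\chi(X)$ is the characteristic vector of $X$, and $a(X)=\sum_{j\in X}a_j$. The nominal weights $a_j$, the deviations $d_j$ and the capacity $b$ are nonnegative integers, and $\Gamma\in\{1,\dots,n\}$. We assume $F(\{j\})\le b$ for every $j$.

The family $\mathcal I$ specifies which items can deviate together. For $\mathcal I=2^N$ we obtain the model of Bertsimas and Sim [2]. Other choices describe budgets for regions and their subregions, or links of a network whose simultaneous degradation never forms a cut.

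For $\mathcal I=2^N$, Park [18] wrote $S$ as a union of at most $n$ ordinary knapsack sets. He deduced that cover inequalities can be lifted in polynomial time, as for the ordinary problem [21], although (1) stands for exponentially many constraints. Lifting and separation for this model were developed further in [12, 15]. Decompositions into nominal problems are also known for several budgets [7, 19], but their size is exponential in the number of budgets. Matroids were used as uncertainty sets for covering problems in [8]. When $\mathcal I$ is a matroid, $F$ can be evaluated greedily and $S$ is a submodular knapsack set in the sense of [1].

In this paper we determine how far polynomial lifting extends among matroids over a finite field. Throughout, lifting means exact sequential up-lifting, and graphs may have loops and parallel edges.

**Theorem 1:** *Fix a prime power $q$, and let $\mathcal M$ be a class of $GF(q)$-representable matroids that is closed under isomorphism and minors. Consider the sets (1) in which $\mathcal I$ belongs to $\mathcal M$ and is given by a matrix over $GF(q)$.*

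*(a) Suppose that $\mathcal M$ omits the cycle matroid of some planar graph. Then every minimal cover inequality can be lifted, in any given order, in polynomial time. Linear maximization over $S$ has a fully polynomial approximation scheme (FPTAS), and $conv(S)$ has an extended formulation of size polynomial in $n$ and $b$.*

*(b) Suppose that $\mathcal M$ contains the cycle matroids of all planar graphs. Then computing a single lifting coefficient is NP-hard, and there is no FPTAS unless P = NP. For an infinite family of instances, every linear extended formulation of $conv(S)$ has size $2^{\Omega(n^{1/3})}$. These statements hold even when $\Gamma=n$, $d_j\le3$ for all $j$, and $b=O(n)$.*

Park's result is case (a) for free matroids. For matroids of branch-width $w$ over $GF(q)$, our procedure takes $f(q,w)\,n^{O(w)}$ operations. The linear growth of the exponent is necessary under the Exponential Time Hypothesis (ETH).

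We add two results outside the scope of Theorem 1. First, the conclusions of (a) hold when the budgets form a flow network of bounded treewidth, which includes any laminar family of budgets. Second, if a class of independence systems is closed under minors and 2-sums, then polynomial lifting forces all its members to be matroids, unless P = NP.

The main difficulty lies in (b). Closely related problems, in which elements are deleted to lower the rank or the optimal basis weight of a matroid, are NP-hard for general graphs [4] and for transversal matroids [11]. Those proofs start from the minimum $k$-cut and clique problems, and they do not give planar instances. We show that three deviation values suffice for two independent choices to cross in the plane. This lets a planar graph express an arbitrary coverage function.

## 2. Disjunctive Representation and Sequential Lifting Procedure

We first fix the lifting problem, following [18].

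**Definition 1:** *A set $C\subseteq N$ with $F(C)>b$ is a cover. It is minimal if $F(C\setminus\{j\})\le b$ for every $j\in C$, and its cover inequality is then $\sum_{j\in C}x_j\le|C|-1$.*

Given an order $j_1,j_2,\dots$ of $N\setminus C$, the lifting coefficient of $x_{j_k}$ is

$$\alpha_k=|C|-1-\max\Big\{\sum_{j\in C}x_j+\sum_{i<k}\alpha_ix_{j_i}\ \Big|\ x\in S,\ x_{j_k}=1,\ x_{j_i}=0\text{ for }i>k\Big\}. \tag{2}$$

Each $\alpha_k$ is an integer between $0$ and $|C|-1$, and the resulting inequality defines a facet of $conv(S)$ [17].

In this section $\mathcal I$ is a matroid. Its independent sets of size at most $\Gamma$ form another matroid, its truncation, whose rank function we denote by $r$. Let $r_d(X)$ be the maximum in (1). Number the items so that $d_1\ge\dots\ge d_n$, and put $d_{n+1}=0$ and $N_l=\{1,\dots,l\}$. The greedy algorithm gives

$$r_d(X)=\sum_{l=1}^n(d_l-d_{l+1})\,r(X\cap N_l). \tag{3}$$

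To use (3), we need a description of $r$ that changes monotonically along the chain $X\cap N_1\subseteq\dots\subseteq X\cap N_n$.

**Definition 2:** *A scheme for a rank function $r$ consists of a rooted tree, labels and costs. Every node has at most two children, and the items are leaves other than the root. Each node $v$ has a finite partially ordered set $D_v$ of labels, with $D_j=\{0<1\}$ for an item $j$. Each non-item node $v$ has a cost $g_v\in\mathbb Z\cup\{+\infty\}$ that depends on the labels of $v$ and its children. Writing $g(y)=\sum_vg_v(y)$ for a labeling $y$, we require the following.*

*(i) Every labeling satisfies $g(y)\ge r(\{j\mid y_j=1\})$.*

*(ii) There are labelings $y(X)$, $X\subseteq N$, with item labels $\chi(X)$, such that $g(y(X))=r(X)$, and $y_v(X)\le y_v(X')$ for all $v$ whenever $X\subseteq X'$.*

*The scheme has size $\sigma$ if $\sigma$ bounds the number of nodes, every $|D_v|$, and the absolute values of the finite costs. It has height $h\ge1$ if no chain in any $D_v$ has more than $h+1$ elements.*

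A *state* of a non-item node $v$ is a nondecreasing sequence $(y_v^1,\dots,y_v^n)$ in $D_v$. Such a sequence is determined by its first value and by the positions and values of at most $h$ changes. Hence $v$ has at most $\sigma(n\sigma)^h\le\sigma^{2h+1}$ states.

An item $j$ has two states. The zero sequence means $x_j=0$. The sequence with $y_j^l=1$ exactly for $l\ge j$ means $x_j=1$.

An assignment $Y$ of states to all nodes consists of $n$ labelings $y^1,\dots,y^n$. We call it *admissible* if all of them have finite cost. Its local costs are $\gamma_j=a_jx_j$ at the items and

$$\gamma_v=\sum_{l=1}^n(d_l-d_{l+1})\,g_v(y^l)$$

at the other nodes.

**Proposition 1:** *A vector $x\in\{0,1\}^n$ lies in $S$ if and only if some admissible assignment has item states $x$ and satisfies $\sum_v\gamma_v\le b$.*

**Proof.** Let $x=\chi(X)$. In an assignment with item states $x$, the labeling $y^l$ has item labels $\chi(X\cap N_l)$. By (i) and (3), the total cost is at least $a(X)+r_d(X)=F(X)$. By (ii), the labelings $y^l=y(X\cap N_l)$ form an admissible assignment, and its total cost is exactly $F(X)$. ■

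In the schemes constructed below, every item is the only child of its parent. Fixing the states of the non-item nodes then leaves a single linear constraint, possibly with some variables fixed. Thus $S$ is a union of knapsack sets, as in [18]. There may be exponentially many of them, but the tree allows us to search them together.

**Sequential Lifting Procedure**

At step $k$, let $\pi$ be the objective vector in (2), with zero entries for the items not yet lifted. Remove the item states that (2) forbids. Let $W(v,Y,p)$ be the least total local cost in the subtree of $v$, given that $v$ has state $Y$ and the selected items of the subtree have profit $p$.

At an item $j$, the possible finite entries are $0$, for $x_j=0$ and $p=0$, and $a_j$, for $x_j=1$ and $p=\pi_j$. At a node with children $v'$ and $v''$, compute

$$W(v,Y,p)=\min\{\gamma_v(Y,Y',Y'')+W(v',Y',p')+W(v'',Y'',p'')\}. \tag{4}$$

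The minimum is over $p'+p''=p$ and over the states for which all $n$ values of $g_v$ are finite. Terms for missing children are omitted. Let $p^*$ be the largest $p$ such that $W(\text{root},Y,p)\le b$ for some $Y$, and set $\alpha_k=|C|-1-p^*$.

**Proposition 2:** *Suppose that a scheme of size $\sigma$ and height $h$ is given for $r$. Then the procedure finds all lifting coefficients in $\sigma^{O(h)}$ arithmetic operations on numbers of polynomial length. A $(1-\varepsilon)$-approximate maximizer of a linear function over $S$ can be found in $\sigma^{O(h)}\varepsilon^{-2}$ operations. Moreover, $conv(S)$ has an extended formulation of size $\sigma^{O(h)}(b+1)^2$.*

**Proof.** By Proposition 1, $p^*$ is the maximum in (2). Since $\sum_j\pi_j\le n^2$, the tables in (4) take $\sigma^{O(h)}$ operations at each step.

For a general objective $\pi$, fix the items with $\pi_j\le0$ at zero. Apply (4) with profits $\lfloor n\pi_j/(\varepsilon\max_i\pi_i)\rfloor$ for the other items. This standard rounding [14] loses at most $\varepsilon\max_i\pi_i$. The optimum is at least $\max_i\pi_i$, because single items are feasible.

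For the formulation, we may set $d_j=0$ whenever $r(\{j\})=0$. Then all $a_j$ and $d_j$ are at most $b$. Extend the state of each node by the total local cost of its subtree, an integer of absolute value at most $\sigma^2b$. A *move* at $v$ is a choice of extended states for $v$ and its children that is locally admissible and adds the costs correctly. At the root we keep only moves of total cost at most $b$. There are $\sigma^{O(h)}(b+1)^2$ moves.

Introduce a nonnegative variable for each move, and impose three kinds of equations:

- The variables at the root sum to one.
- For each other node $v$ and each extended state, the moves at $v$ giving $v$ that state have the same total value as the moves at its parent giving $v$ that state.
- For each item $j$, $x_j$ is the value of the move that selects $j$.

By Proposition 1, each $x\in S$ extends to a solution. Conversely, take any solution and choose a root move at random, using the variables as probabilities. Then descend the tree, choosing at each node among the moves with the prescribed extended state, in proportion to their values. By induction, each move is used with probability equal to its variable. Every outcome gives a point of $S$, and the expectation of this point is $x$. Hence $x\in conv(S)$. This is the usual passage from a dynamic program to a formulation [16]. ■

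It remains to construct schemes. A branch-decomposition of a matroid with rank function $r$ is a cubic tree whose leaves are the elements. An edge that splits them into $A$ and $N\setminus A$ has width $r(A)+r(N\setminus A)-r(N)+1$. The *branch-width* is the minimum, over all such trees, of the largest width of an edge. We use two published results.

**Lemma 1:** *Let $q$ be a fixed prime power.*

*(a) For every planar graph $H$, the $GF(q)$-representable matroids with no minor isomorphic to the cycle matroid of $H$ have bounded branch-width* [6].

*(b) Given a matroid represented over $GF(q)$ of branch-width at most $w$, a branch-decomposition of width at most $w$ can be found in time $f(q,w)\,n^{O(1)}$* [10].

We also consider *budget networks*. Such a network is a digraph with a source, a nonnegative integer budget on each arc, and a non-source vertex $v_j$ for each item $j$. A set $I$ belongs to $\mathcal I$ if one unit of flow for each $j\in I$ can be sent from the source to $v_j$, all within the budgets. This family is a gammoid, and hence a matroid [20]. A laminar family of budgets corresponds to a tree network.

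**Proposition 3:** *In each of the following cases, and for every $\Gamma$, a scheme of height $O(w)$ can be constructed for the truncation of $\mathcal I$:*

*(a) $\mathcal I$ is represented over $GF(q)$ and has branch-width at most $w$;*

*(b) $\mathcal I$ is given by a budget network of treewidth at most $w$.*

*The size of the scheme and the construction time are at most a function of $w$ (and $q$) times a fixed polynomial in the input length.*

**Proof.** We first construct schemes for $\mathcal I$ itself, and write $r$ for its rank function.

(a) We use the subspace labels familiar from algorithms on branch-decompositions [9]. Root the tree of Lemma 1(b) by subdividing an edge, and insert a new parent above each item. For a non-item node $v$, let $A_v$ be the set of items below it, and put

$$\partial_v=\langle A_v\rangle\cap\langle N\setminus A_v\rangle ,$$

where $\langle\cdot\rangle$ denotes the span. Then $\dim\partial_v\le w$. Let $D_v$ consist of the subspaces of $\partial_v$, ordered by inclusion. There are at most $q^{w^2}$ of them. Define $y_v(X)=\langle X\cap A_v\rangle\cap\partial_v$, which is monotone in $X$.

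The parent $v$ of item $j$ must have label $\partial_v$ if $y_j=1$ and label $\{0\}$ otherwise. Its cost is $y_jr(\{j\})$. A node $v$ whose two children have labels $U',U''$ must have label $(U'+U'')\cap\partial_v$. Its cost is $-\dim(U'\cap U'')$. All other choices cost $+\infty$.

Each $X$ therefore has exactly one labeling of finite cost. We show by induction that it is $y(X)$ and that the cost of the subtree of $v$ is $r(X\cap A_v)$. Both claims hold at the parents of items.

Let $v$ have children $v',v''$. Put $V'=\langle X\cap A_{v'}\rangle$ and $U'=V'\cap\partial_{v'}$, and define $V'',U''$ likewise. Since $V'\cap V''$ lies in both $\partial_{v'}$ and $\partial_{v''}$, it equals $U'\cap U''$. Hence

$$r(X\cap A_v)=\dim V'+\dim V''-\dim(U'\cap U'').$$

Next suppose that $\xi'\in V'$, $\xi''\in V''$ and $\xi'+\xi''\in\partial_v$. Then $\xi'\in\langle N\setminus A_v\rangle+\langle A_{v''}\rangle=\langle N\setminus A_{v'}\rangle$, so $\xi'\in U'$. Similarly $\xi''\in U''$. Thus $(V'+V'')\cap\partial_v=(U'+U'')\cap\partial_v$, which completes the induction.

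(b) Merge parallel arcs and cap all budgets at $n$. For a vertex set $U$ that avoids the source, let $c_X(U)$ be the total budget of the arcs entering $U$, plus $|\{j\in X\mid v_j\notin U\}|$. The max-flow min-cut theorem gives $r(X)=\min_Uc_X(U)$.

Take a rooted binary tree decomposition of width $O(w)$ that has a separate leaf bag $\{v_j\}$ for each item $j$. Make $j$ the child of that bag. The labels of a bag are its subsets that avoid the source. Adjacent labels must agree on common vertices, and otherwise the cost is infinite. Charge each arc at one bag containing both its ends, and charge each item at its parent. The labelings of finite cost then correspond to the pairs $(X,U)$ and have cost $c_X(U)$. This gives (i).

For $X\subseteq X'$, submodularity of cuts and a direct check of the item terms give

$$c_X(U)+c_{X'}(U')\ge c_X(U\cap U')+c_{X'}(U\cup U').$$

So if $U$ minimizes $c_X$ and $U'$ minimizes $c_{X'}$, then $U\cap U'$ minimizes $c_X$. It follows that $c_X$ has a least minimizer, and that this minimizer grows with $X$. This gives (ii).

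Finally, we impose $\Gamma$. Add a bit to the label of every non-item node, and require adjacent bits to agree. If the bit is $0$, keep the old costs. If it is $1$, charge $\Gamma$ at the root and zero elsewhere. For (ii), use the bit $1$ exactly when $r(X)\ge\Gamma$. The result is a scheme for $\min\{r,\Gamma\}$, and its height is larger by at most one. ■

For a network with a single arc of budget $\Gamma$, a state records the first index $l$ at which the head of the arc enters $U$. Proposition 1 then gives the constraint $\sum_ja_jx_j+\sum_{j<l}(d_j-d_l)x_j\le b-\Gamma d_l$. These are the disjuncts of [18].

## 3. Limits of Polynomial Lifting

All instances in this section have $\Gamma=n$. We begin by reducing a cardinality problem to a single lifting step.

**Lemma 2:** *Let $n\ge2$, let $a_j\ge1$ for all $j\in N$, and let $0\le b'<F(N)$. Add an item $*$ with $d_*=0$ and $a_*=F(N)-1-b'$, extending $\mathcal I$ in any way, and take $b=F(N)-1$. Then $N$ is a minimal cover, and the lifting coefficient of $x_*$ is*

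$$n-1-\max\{|X|\mid X\subseteq N,\ F(X)\le b'\}.$$

**Proof.** Removing $j$ from $N$ lowers $F$ by at least $a_j\ge1$. So $N$ is a minimal cover, and all single items are feasible. Since $d_*=0$, we have $F(X\cup\{*\})=F(X)+a_*$. This is at most $b$ exactly when $F(X)\le b'$. ■

Only one item lies outside this cover. Hence the hardness results below do not depend on the lifting order.

Let $\theta$ be an $m\times k$ matrix with entries in $\{0,\dots,L\}$, where $L\ge1$. We construct a plane graph $G$ with edge set $E$ and four kinds of edges.

1. **Diamonds.** For $1\le i\le m$ and $0\le j\le k$, draw a 4-cycle with corners $(3j\pm1,-3i)$ and $(3j,-3i\pm1)$. Its edges have deviation $L+2$.
2. **Wires.** For $0\le j\le k$, wire $j$ is the vertical path that starts at the vertex $o_j=(3j,0)$ and visits the upper and lower corners of the diamonds $(1,j),\dots,(m,j)$. Its edges have deviation $L+1$.
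3. **Links.** For $1\le i\le m$ and $1\le j\le k$, join the right corner of diamond $(i,j-1)$ to the left corner of diamond $(i,j)$. This edge has deviation $\theta_{ij}+1$.
4. **Top edges.** For $1\le j\le k$, join $o_{j-1}$ and $o_j$ by parallel edges $e_{j0},\dots,e_{jL}$. The edge $e_{ju}$ has deviation $u+1$.

No two edges cross. Let $R_i$ be the set of diamond edges and links in row $i$. Let $Z$ consist of the wire edges and the edges $e_{j0}$.

For $I\subseteq\{1,\dots,m\}$ and $\tau\in\{0,\dots,L\}^k$, call $(I,\tau)$ *compatible* if $\theta_{ij}\le\tau_j$ for all $i\in I$ and all $j$. For such a pair put

$$X(I,\tau)=Z\cup\bigcup_{i\in I}R_i\cup\{e_{ju}\mid 1\le j\le k,\ 1\le u\le\tau_j\}.$$

Now $r$ denotes rank in the cycle matroid of $G$, and $r_d(X)$ is the largest total deviation of a forest in $X$. Let $\omega=(k+1)(2L+5)$.

**Lemma 3:** *There are explicit positive integers $c_e=O(L)$, $e\in E$, such that the minimizers of $\Phi(X)=20\,r_d(X)-c(X)$ over $X\subseteq E$ are exactly the sets $X(I,\tau)$ with $(I,\tau)$ compatible. For these sets,*

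$$r_d(X(I,\tau))=r_d(Z)+\omega|I|+\sum_j\tau_j. \tag{5}$$

**Proof.** Put $c_e=20(L+1)+1$ for $e\in Z$. Adding such an edge raises $r_d$ by at most $L+1$, so it strictly lowers $\Phi$. We may therefore restrict attention to sets $X\supseteq Z$.

For each level $t=1,\dots,L+2$, let $E_t=\{e\mid d_e\ge t\}$. As in (3), $r_d(X)=\sum_tr(X\cap E_t)$. We compute each term by dividing the row edges of $E_t$ into *pieces*.

At level $L+2$, the pieces are the diamonds. They are vertex-disjoint and make up all of $E_{L+2}$. Each has 4 edges and rank 3.

For $t\le L+1$, let $G^\circ$ be obtained from $G$ by identifying all wire vertices, and let $r^\circ$ be its rank function. Wire edges and top edges become loops. The row edges of $E_t$ split into pieces of two kinds, which meet only at the identified vertex:

- A link of $E_t$, together with the two diamond edges at each of its ends. In $G^\circ$ this is a triangle with two doubled sides. It has 5 edges and rank 2.
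- The two diamond edges at a left or right corner that meets no link of $E_t$. In $G^\circ$ this is a parallel pair. It has 2 edges and rank 1.

Thus $r^\circ(X\cap E_t)$ is the sum of the ranks of the intersections of $X$ with these pieces.

We next compare $r$ with $r^\circ$. Suppose that $G$ has $\nu$ wire vertices, and that they lie in $\lambda_t$ components of the spanning subgraph with edge set $X\cap E_t$. Counting vertices and components gives

$$r(X\cap E_t)=r^\circ(X\cap E_t)+\nu-\lambda_t .$$

For $t=1$ we have $\lambda_1=1$, so $\nu-\lambda_1=r(Z)$.

For $2\le t\le L+1$, say that gap $j$ is *bridged at level $t$* if $X\cap E_t$ contains a path from wire $j-1$ to wire $j$ with no inner wire vertex. Such a path is a top edge, or a link with a diamond edge at each end. Each wire is connected at this level, and only neighboring wires can be joined without passing through another wire. Hence $\lambda_t$ is $k+1$ minus the number of bridged gaps. It follows that $\nu-\lambda_t$ equals $r(Z\cap E_t)$ plus the number of bridged gaps.

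Let $\tau_j(X)$ be the number of levels in $\{2,\dots,L+1\}$ at which gap $j$ is bridged. Since the sets $E_t$ are nested, these levels are $2,\dots,\tau_j(X)+1$. Summing over all levels gives

$$r_d(X)=r_d(Z)+\sum_\Pi \operatorname{rk}(X\cap\Pi)+\sum_j\tau_j(X). \tag{6}$$

Here $\Pi$ ranges over the pieces of all levels, counted once for each level. The rank $\operatorname{rk}$ is $r$ at level $L+2$ and $r^\circ$ at the other levels.

Each of the three kinds of piece satisfies

$$\operatorname{rk}(X\cap\Pi)\ge\frac{\operatorname{rk}(\Pi)}{|\Pi|}\,|X\cap\Pi|, \tag{7}$$

with equality exactly when $X\cap\Pi$ is empty or all of $\Pi$. For the five-edge piece, this holds because a subset of rank one has at most two edges. The other two cases are immediate.

For a row edge $e$, put $c_e=20\sum_{\Pi\ni e}\operatorname{rk}(\Pi)/|\Pi|$. This is a sum of at most $L+2$ terms, each equal to 15, 8 or 10. For $e=e_{ju}$ with $u\ge1$, put $c_e=20$. By (6),

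$$\frac{\Phi(X)-\Phi(Z)}{20}=\sum_\Pi\Big(\operatorname{rk}(X\cap\Pi)-\frac{\operatorname{rk}(\Pi)}{|\Pi|}|X\cap\Pi|\Big)+\sum_j\Big(\tau_j(X)-|\{u\ge1\mid e_{ju}\in X\}|\Big).$$

The terms of the first sum are nonnegative by (7). So are those of the second, because $e_{ju}\in X$ implies $u\le\tau_j(X)$. Hence the minimum of $\Phi$ is $\Phi(Z)$.

Suppose that $X$ attains the minimum. Then $X$ contains each piece entirely or not at all. The diamonds of a row and its five-edge pieces of level 1 form an overlapping chain that covers the row. So $X$ contains each $R_i$ entirely or not at all. Let $I$ index the rows that it contains.

A row $i\in I$ bridges gap $j$ at the levels $2,\dots,\theta_{ij}+1$, so $\theta_{ij}\le\tau_j(X)$. Since the second sum vanishes, $e_{ju}\in X$ exactly when $u\le\tau_j(X)$. Thus $(I,\tau(X))$ is compatible and $X=X(I,\tau(X))$.

Conversely, for a compatible pair we have $\tau_j(X(I,\tau))=\tau_j$, and both sums vanish. The pieces of one row have total rank $3(k+1)$ at level $L+2$ and $2(k+1)$ at each of the other $L+1$ levels. These ranks add up to $\omega$, so (6) gives (5). ■

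The capacity constraint can now select the compatible pairs of a prescribed size.

**Proposition 4:** *Let $p$ and $s$ be integers with $0\le p<m$ and $0\le s\le kL$. Replace each edge $e$ of $G$ by $c_e$ parallel copies, each with nominal weight 1 and deviation $d_e$. Let $N$ be the set of copies, and let $\mathcal I$ be the family of forests. Put*

$$\rho=r_d(Z)+\omega p+s,\qquad P=20\rho-\Phi(Z),\qquad b'=P+\rho .$$

*Then $F(X')\le b'$ implies $|X'|\le P$ for every $X'\subseteq N$. The feasible sets of size $P$ are exactly the sets of all copies of the edges of $X(I,\tau)$, where $(I,\tau)$ is compatible, $|I|=p$ and $\sum_j\tau_j=s$. Moreover, $n=O(mkL)$, all single items are feasible, $b'<F(N)$, and the matroid has branch-width $O(k)$.*

**Proof.** Let $X$ be the set of edges with a copy in $X'$. If $F(X')\le b'$, then Lemma 3 gives

$$21P+\Phi(Z)=20b'\ \ge\ 20|X'|+20r_d(X)\ \ge\ 20|X'|+c(X)+\Phi(Z)\ \ge\ 21|X'|+\Phi(Z).$$

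So $|X'|\le P$. If equality holds, then $X'$ contains all copies of the edges of $X$, the set $X$ minimizes $\Phi$, and $r_d(X)=\rho$. By (5), $\omega|I|+\sum_j\tau_j=\omega p+s$. Since $\omega>kL$, this forces $|I|=p$ and $\sum_j\tau_j=s$. Conversely, every such pair gives a set with $|X'|=P$ and $F(X')=b'$.

The bound on $n$ follows from the values of $c_e$. Single items are feasible because $b'\ge P\ge c(Z)\ge L+3$. The whole edge set is $X(\{1,\dots,m\},(L,\dots,L))$. As $p<m$, we get $r_d(E)>\rho$ and $c(E)>P$, and hence $F(N)>b'$.

For the branch-width, list the top edges first. Then list the rows from top to bottom, each with the wire edges that enter its diamonds from above or lie inside them. Keep the copies of an edge together. An initial segment of this list shares at most $5(k+1)$ vertices with the rest. In the incidence matrix representation, the intersection of their spans is supported on these vertices. So the caterpillar tree for this order has width $O(k)$. ■

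**Proposition 5:** *Consider the sets (1) in which $\mathcal I$ is the cycle matroid of a planar graph and $\Gamma=n$.*

*(a) Computing one lifting coefficient is NP-hard, and so is maximizing $\sum_jx_j$ over $S$. This holds even when all $d_j\le3$ and $b\le4n$.*

*(b) For infinitely many $n$, there is an instance with all $d_j\le3$ and $b\le4n$ such that every linear extended formulation of $conv(S)$ has size $2^{\Omega(n^{1/3})}$.*

*(c) Under ETH, there is no algorithm that computes a lifting coefficient in time $f(w)\,n^{o(w)}$, where $w$ is the branch-width and $f$ is computable. This holds even when all numbers are bounded by a polynomial in $n$.*

**Proof.** (a) Suppose that we must decide whether a simple graph $H$ with $k$ vertices and $m$ edges has a clique of size $\kappa\le k$. We may assume $m>\binom\kappa2$, since the question is easy otherwise. Apply Proposition 4 to the edge–vertex incidence matrix of $H$, with $L=1$, $p=\binom\kappa2$ and $s=\kappa$.

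A compatible pair with these parameters consists of $\kappa$ vertices and $\binom\kappa2$ edges among them. So the maximum cardinality at capacity $b'$ is $P$ if and only if the clique exists. Lemma 2, with a loop as the additional item, transfers the hardness to lifting. Both capacities are less than $F(N)\le4n$.

(b) In the construction of (a), let $H$ be the complete graph on $\{1,\dots,2\kappa\}$, and use the capacity $b'$. Then $n=\Theta(\kappa^3)$. Consider the face of $conv(S)$ on which $\sum_jx_j=P$. Its vertices correspond to the vectors $\tau\in\{0,1\}^{2\kappa}$ with $\kappa$ ones.

At such a vertex, a copy of $e_{j1}$ has coordinate $\tau_j$. A copy of an edge in the row for $\{j,j'\}$ has coordinate $\tau_j\tau_{j'}$. Keep one coordinate of each kind for $j,j'\le\kappa$. Every vector in $\{0,1\}^\kappa$ extends to some $\tau$, so the face projects onto the correlation polytope of order $\kappa$.

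Every extended formulation of that polytope has at least $1.5^\kappa$ inequalities [13]. A formulation of $conv(S)$ gives one for any projection of any face without further inequalities. This proves (b).

(c) Suppose that we must decide whether a simple graph on $\{1,\dots,L\}$ has a clique of size $k\ge2$. Let $A$ be its adjacency matrix, extended by $A(0,u)=A(u,0)=0$. Write $\mathbf 1_j$ for the $j$th unit vector of $\mathbb R^k$. Give $\theta$ the following rows, for all $u,v\in\{1,\dots,L\}$:

- For each $j$, take $2u-1$ copies of $u\mathbf 1_j$.
- For each $j<j'$, take $2+A(u,v)-A(u-1,v)-A(u,v-1)+A(u-1,v-1)$ copies of $u\mathbf 1_j+v\mathbf 1_{j'}$. This number is nonnegative.

By telescoping, the number of rows that are componentwise at most $\tau$ is

$$\sum_j\tau_j^2+\sum_{j<j'}\big(2\tau_j\tau_{j'}+A(\tau_j,\tau_{j'})\big)=\Big(\sum_j\tau_j\Big)^2+\sum_{j<j'}A(\tau_j,\tau_{j'}).$$

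Put $p=s^2+\binom k2$. A compatible pair with $|I|=p$ and $\sum_j\tau_j=s$ therefore exists exactly when some $k$-clique has vertex sum $s$. In that case $p<m$, because some $\tau_j$ is less than $L$ and the rows $L\mathbf 1_j$ are not counted.

We try every $s\le kL$ with $p<m$. By Proposition 4 and Lemma 2, each trial needs one lifting coefficient. The instance has $n=O(k^3L^3)$, polynomially bounded numbers, and branch-width $O(k)$. An algorithm as in (c) would thus solve the clique problem in time $f'(k)L^{o(k)}$, which is impossible under ETH [3]. ■

We can now complete the classification.

**Proof of Theorem 1.** In case (a), Lemma 1(a) bounds the branch-width of the members of $\mathcal M$ by a constant. Proposition 3 gives schemes of constant height and polynomial size, and Proposition 2 gives the three conclusions.

In case (b), all instances of Proposition 5 belong to the class, and signed incidence matrices represent them over $GF(q)$. The claims about lifting and formulations are parts (a) and (b) of that proposition. An FPTAS run with $\varepsilon=1/(n+1)$ would maximize $\sum_jx_j$ exactly, so none exists unless P = NP. ■

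Finally, we explain the restriction to matroids. A *minor* of an independence system is obtained by deleting elements and by contracting an independent set $J$, which leaves the family $\{I\subseteq N\setminus J\mid I\cup J\in\mathcal I\}$.

For systems $\mathcal I_1,\mathcal I_2$ on disjoint sets with distinguished elements $e_1,e_2$, the *2-sum* is a system on the remaining elements. A union $I_1\cup I_2$ with $I_i\in\mathcal I_i$ is independent in it if $I_1\cup\{e_1\}\in\mathcal I_1$ or $I_2\cup\{e_2\}\in\mathcal I_2$. In other words, the two subsystems share one unit of a resource. This extends the usual 2-sum of matroids.

**Proposition 6:** *Let a class of independence systems be closed under isomorphism, minors and 2-sums. If it contains a non-matroid, then it contains every system*

$$\mathcal S_m=2^{\{1,\dots,m\}}\cup\{\{0\}\},\qquad m\ge2,$$

*and computing one lifting coefficient for these systems is NP-hard.*

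**Proof.** An independence system is a matroid as soon as the augmentation axiom holds for all independent $I,J$ with $|I\setminus J|=1$ and $|J\setminus I|=2$ [20, Theorem 39.1]. Take a pair for which it fails. Restricting to $I\cup J$ and contracting $I\cap J$ gives $\mathcal S_2$. The 2-sum of $\mathcal S_m$ at its element $m$ with a copy of $\mathcal S_2$ at its element $0$ is $\mathcal S_{m+1}$. So the class contains every $\mathcal S_m$.

We now adapt the classical hardness proof for two knapsack constraints [14]. Let $u_1,\dots,u_{2h}$ be positive integers with sum $2U$. It is NP-complete to decide whether $h$ of them have sum $U$ [5]. On $\mathcal S_{2h}$, put

$$M=2U+2,\quad a_0=1,\quad d_0=2U,\quad a_j=M-u_j,\quad d_j=2u_j,\quad b'=1+hM+U .$$

Any $h+1$ items other than $0$ have weight at least $(h+1)M>b'$. For a set $Y$ of $h$ such items,

$$F(Y\cup\{0\})=1+hM-u(Y)+2\max\{U,u(Y)\}=b'+|u(Y)-U| .$$

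So $h+1$ items fit if and only if the answer is yes. Lemma 2, with the extension to $\mathcal S_{2h+1}$, completes the proof. ■

## 4. Concluding Remarks

For minor-closed classes of matroids over a finite field, and assuming P ≠ NP, we have shown that three properties of the ordinary knapsack problem hold or fail together: polynomial lifting, an FPTAS, and a pseudo-polynomial description of the convex hull. Planar graphs are the only obstruction to each of them.

The construction also has a consequence for interdiction. By Proposition 4, with the matrix used in Proposition 5(a), it is NP-hard to delete a prescribed number of edges from a planar multigraph so as to minimize the maximum weight of a forest. This holds even with weights in $\{1,2,3\}$. We are not aware of an earlier hardness proof for the planar case. The construction needs distinct weights, so it says nothing about the planar minimum $k$-cut problem, which corresponds to equal weights.

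The classification does not cover all matroids. Outside a fixed finite field, branch-width is no longer the right measure. Uniform matroids have unbounded branch-width, yet they are tractable by [18], and so are all budget networks of bounded treewidth by Propositions 2 and 3. A natural next case is that of planar budget networks, for which we have neither an algorithm nor a hardness proof.

## References

[1] A. Atamtürk and V. Narayanan, The submodular knapsack polytope, *Discrete Optimization* 6 (2009), 333-344.

[2] D. Bertsimas and M. Sim, Robust discrete optimization and network flows, *Mathematical Programming* 98 (2003), 49-71.

[3] J. Chen, X. Huang, I. A. Kanj and G. Xia, Strong computational lower bounds via parameterized complexity, *Journal of Computer and System Sciences* 72 (2006), 1346-1367.

[4] G. N. Frederickson and R. Solis-Oba, Increasing the weight of minimum spanning trees, *Journal of Algorithms* 33 (1999), 244-266.

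[5] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[6] J. Geelen, B. Gerards and G. Whittle, Excluding a planar graph from GF(q)-representable matroids, *Journal of Combinatorial Theory B* 97 (2007), 971-998.

[7] M. Goerigk and S. Lendl, Robust combinatorial optimization with locally budgeted uncertainty, *Open Journal of Mathematical Optimization* 2 (2021).

[8] A. Gupta, V. Nagarajan and R. Ravi, Robust and MaxMin optimization under matroid and knapsack uncertainty sets, arXiv:1012.4962.

[9] P. Hliněný, The Tutte polynomial for matroids of bounded branch-width, *Combinatorics, Probability and Computing* 15 (2006), 397-409.

[10] P. Hliněný and S. Oum, Finding branch-decompositions and rank-decompositions, *SIAM Journal on Computing* 38 (2008), 1012-1032.

[11] G. Joret and A. Vetta, Reducing the rank of a matroid, *Discrete Mathematics and Theoretical Computer Science* 17 (2015), 143-156.

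[12] S. Joung and S. Park, Lifting and separation of robust cover inequalities, *Networks* 72 (2018), 272-305.

[13] V. Kaibel and S. Weltge, A short proof that the extension complexity of the correlation polytope grows exponentially, *Discrete and Computational Geometry* 53 (2015), 397-401.

[14] H. Kellerer, U. Pferschy and D. Pisinger, *Knapsack Problems*, Springer, 2004.

[15] O. Klopfenstein and D. Nace, Cover inequalities for robust knapsack sets: application to the robust bandwidth packing problem, *Networks* 59 (2012), 59-72.

[16] R. K. Martin, R. L. Rardin and B. A. Campbell, Polyhedral characterization of discrete dynamic programming, *Operations Research* 38 (1990), 127-138.

[17] G. L. Nemhauser and L. A. Wolsey, *Integer and Combinatorial Optimization*, Wiley, 1999.

[18] K. Park, Cover inequalities for the robust knapsack problem, *International Journal of Management Science* 14, 1 (2008).

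[19] M. Poss, Robust combinatorial optimization with knapsack uncertainty, *Discrete Optimization* 27 (2018), 88-102.

[20] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[21] E. Zemel, Easily computable facets of the knapsack polytope, *Mathematics of Operations Research* 14 (1989), 760-764.
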